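\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[vlined,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gh}{\widehat{\mathcal{G}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pa}{\mathsf{Pa}}
\newcommand{\An}{\mathsf{An}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\one}{\mathbf{1}}

\title{Logarithmic Discovery is Sufficient for\\ Known-Graph Regret in Confounded Causal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much regret an agent pays for not knowing the graph of a causal bandit with latent confounders. The existing approach first identifies the possibly optimal arms, at a cost polynomial in the number of variables $n$ and in a known degree bound. We show that the price is logarithmic in $n$, with no restriction on the graph. For every graph, a single algorithm attains at most twice the minimax regret of an agent who is given that graph, plus $O(\tau^{-2}\log^2 T\log(nT))$ for a fixed alphabet and horizon $T$. Here $\tau$ is a detection gap, assumed only for individual edges that point into the confounded territory of the reward. The rest of the model may be dense and unfaithful. We prove that an additive term of order $\tau^{-2}\log n$ is unavoidable. Under the same kind of gap assumption, identifying the possibly optimal arms with fixed confidence can force regret $\Omega(n/\log n)$, and learning the graph can take $\Omega(n^2/\log^2 n)$ rounds. We also give a three-node counterexample to a published characterization of the confounders that affect the possibly optimal arms, and show that recognizing these confounders is NP-complete.
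\end{abstract}

\section{Introduction}

In a causal bandit, the arms are interventions on a system of variables, and the causal graph tells the agent how the arms are related \citep{lattimore2016}. With latent confounders, it can be best to leave some ancestors of the reward alone. \citet{lee2018} describe the remaining candidates, called possibly optimal minimal intervention sets (POMISs). Other algorithms use the graph to share samples between arms \citep{sawarni2023}. Since the graph is rarely available, it matters how much of this benefit survives without it.

Several answers are known in the absence of confounders. \citet{lu2021} obtain logarithmic dependence on the number of variables $n$ for trees and related classes, given the essential graph. \citet{konobeev2023} find the parent of the reward with polylogarithmically many atomic interventions under graphical conditions. \citet{shahverdikondori2026} show that discovery can be skipped if the number of parents of the reward is known and all variables can be set at once. That argument fails under confounding, where setting all variables can be strictly suboptimal.

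The closest work is \citet{elahi2024}, who allow confounders and make no parametric assumptions. Under gap assumptions, they learn the directed graph on the ancestors $\An(Y)$ of the reward, test enough confounders to determine the POMISs, and then run UCB. They need a bound $d_{\max}$ on the degrees. For fixed gaps and alphabet, their discovery phase costs $\widetilde O(n+d_{\max}^2|\An(Y)|)$, which can be cubic in $n$. Their bound does not quantify the saving over learning the whole graph on $\An(Y)$, and they give no lower bound.

We determine the price of the unknown graph in this setting up to logarithmic factors in the horizon, under a weaker assumption and with no degree bound. Two facts about the confounded territory of the reward, which we call the \emph{core}, make this possible. First, if a node of the core has more than about $2\log T$ parents, then the minimax regret is linear even when the graph is known. The horizon therefore supplies a degree bound for the core. Second, edges can be tested in parallel so that errors made elsewhere in the graph never change the estimated core. Our contributions are the following.

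\begin{itemize}
\item We give one algorithm that matches the known-graph minimax regret of every graph within a factor of two, plus a term logarithmic in $n$. A polynomial-time version matches the guarantee of UCB on the true POMISs with the same additive term (Theorem~\ref{thm:regret}).
\item We prove that the dependence of this term on $n$ and on the gap is optimal (Theorem~\ref{thm:lower}).
\item We show that identifying the POMISs with fixed confidence, and learning the graph, can both be exponentially more expensive than minimizing regret (Theorem~\ref{thm:separation}).
\item We refute the necessity claim in Lemma~2 and Theorem~1 of \citet{elahi2024}. No polynomial-time criterion can replace it unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:np}).
\end{itemize}

\section{Preliminaries and Problem Setup}

The observed variables are $\mathbf V=\{V_1,\dots,V_n,Y\}$, where $V_i\in[K]$, $K\ge2$, and the reward $Y$ lies in $\{0,1\}$. A causal graph $\G$ on $\mathbf V$ has directed edges, which form no cycle, and bidirected edges. We write $\Pa(v)$ and $\An(v)$ for the parents and ancestors of $v$, with $v\in\An(v)$. The \emph{border} of a set $\bS$ is $\partial\bS=\Pa(\bS)\setminus\bS$.

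A structural causal model $\M$ is \emph{compatible} with $\G$ if each variable is a function $v=f_v(\Pa(v),\mathbf U_v)$, where $\mathbf U_v$ is a subset of a family of independent exogenous variables, and $\mathbf U_u\cap\mathbf U_v=\emptyset$ unless $u\leftrightarrow v$. Our upper bounds allow exogenous variables with any range and any number of children. In our lower bounds, each has at most two children.

An arm $a$ is a hard intervention on a subset of $\{V_1,\dots,V_n\}$. The other variables are \emph{free}. In each of $T\ge2$ rounds, the agent plays an arm $a_t$ and observes a fresh sample of $\mathbf V$. Let $\mu_a$ be the mean reward of $a$ and $\Delta_a=\max_b\mu_b-\mu_a$. The expected regret and the \emph{known-graph minimax regret} are
\[
R_T=\mathbb E\sum_{t=1}^T\Delta_{a_t},
\qquad
R_T^*(\G)=\inf_{\text{policies}}\ \sup_{\M\text{ compatible with }\G}R_T .
\]

\section{Possibly Optimal Arms and the Core of the Causal Graph}

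We first restate the characterization of POMISs in a convenient form. A \emph{forward path} uses bidirected edges, and directed edges from tail to head. All proofs are in the supplemental material.

\begin{definition}[Territory]
A set $\bS\ni Y$ is a \emph{territory} of $\G$ if, in the induced graph $\G[\bS]$, every vertex has a directed path to $Y$ and is reachable from $Y$ by a forward path.
\end{definition}

\begin{lemma}[\citealp{lee2018}]\label{lem:pomis}
The map $\bS\mapsto\partial\bS$ is a bijection from the territories to the POMISs of $\G$. In every compatible model, some arm $do(\partial\bS=\mathbf s)$ with $\bS$ a territory is optimal.
\end{lemma}

We call these arms \emph{POMIS arms}. Their number is $N(\G)=\sum_{\bS}K^{|\partial\bS|}$, where the sum is over territories.

A natural plan is to learn exactly those confounders that affect the POMISs. Lemma~2 and Theorem~1 of \citet{elahi2024} state that every confounder between $Y$ and one of its ancestors is of this kind. This is not so. Take $Z\to X\to Y$ with $Z\leftrightarrow X$ and $X\leftrightarrow Y$. With or without the edge $Z\leftrightarrow Y$, the territories are $\{Y\}$, $\{X,Y\}$ and $\{Z,X,Y\}$, so the POMISs are $\{X\}$, $\{Z\}$ and $\emptyset$. The example does not concern the sufficiency direction, on which their algorithm relies. An exact criterion, however, cannot be simple.

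\begin{theorem}\label{thm:np}
Given a causal graph and two vertices $x,z$, it is NP-complete to decide whether adding $x\leftrightarrow z$ changes the collection of POMISs.
\end{theorem}

We therefore learn a different object. A union of territories is a territory, so there is a largest one. It is the set $\mathrm{MUCT}(\G,Y)$ of \citet{lee2018}.

\begin{definition}[Core]
The \emph{core} $\bC$ is the largest territory. The \emph{core graph} $\mathcal H$ has vertices $\bC\cup\partial\bC$, the directed edges of $\G$ with head in $\bC$, and the bidirected edges of $\G$ within $\bC$. Let $d(\G)=\max_{v\in\bC}|\Pa(v)|$.
\end{definition}

The core graph determines the POMISs. It can be large even when they are few. In the chain $V_1\to\dots\to V_n\to Y$ with $V_2\leftrightarrow Y$, the core has $n$ vertices and $N(\G)=2K$. The next lemma will protect the core from errors made outside it.

\begin{lemma}\label{lem:closed}
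Let $c\in\bC$ and $z\in\An(Y)$. If $c\in\An(z)$ or $c\leftrightarrow z$, then $z\in\bC$.
\end{lemma}

The following lemma replaces the degree bound. A single core vertex with many parents, however far it is from the reward, makes the graph useless at horizon $T$.

\begin{lemma}\label{lem:degree}
Every $v\in\bC$ lies in a territory that contains at most one parent of $v$. Hence $N(\G)\ge K^{d(\G)-1}$. Moreover, if $K^{d(\G)-1}\ge T^2$, then $R_T^*(\G)\ge(1-1/K)(T-1)$.
\end{lemma}

\section{Finite Sample Discovery of the Core}

We use random intervention sets and a comparison of doing with seeing. Both ideas are due to \citet{kocaoglu2017} and are used by \citet{elahi2024}. Related random designs appear in \citet{acharya2018} and \citet{addanki2020}. Our tests must also remain valid next to vertices of arbitrary degree, whose parents are almost never all held fixed.

\subsection{Testing Many Edges in Parallel}

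An \emph{experiment} is specified by an active set $\bA\ni Y$ and a background $\bw\in[K]^n$. Variables outside $\bA$ are set to their values in $\bw$. In every round, each $u\in\bA\setminus\{Y\}$ independently receives an instruction $I_u$. With probability $1/2$ we have $I_u=*$, and $u$ is free. Otherwise $I_u$ is uniform on $[K]$, and $u$ is set to $I_u$. We put $I_Y=*$.

A \emph{pair} $(u,v)$ is ordered and has $u\notin\{v,Y\}$, so there are $n^2$ pairs. For a pair in $\bA$, let
\[
p(x,y)=P(u=x,\,v=y\mid I_u=I_v=*),\qquad q(y\mid x)=P(v=y\mid I_u=x,\,I_v=*),
\]
and let $p_1,p_2$ be the marginals of $p$. We measure influence and confounding by
\[
\alpha_{uv}=\max_{x,y}\Big|\sqrt{q(y\mid x)}-\sqrt{p_2(y)}\Big|,
\qquad
\beta_{uv}=\max_{x,y}\Big|\sqrt{p(x,y)}-\sqrt{p_1(x)\,q(y\mid x)}\Big| .
\]
We write $\alpha^{\loc}_{uv}(\bw)$ and $\beta^{\loc}_{uv}(\bw)$ for their values when $\bA=\{u,v,Y\}$.

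\begin{definition}[Visibility]
Fix $\tau,\rho\in(0,1]$ and let $u,v\in\An(Y)$ with $v\notin\An(u)$. An edge $u\to v$ is \emph{visible} if $\alpha^{\loc}_{uv}(\bw)\ge\tau$ for at least a fraction $\rho$ of the backgrounds. An edge $u\leftrightarrow v$ is visible if the same holds for $\beta^{\loc}_{uv}$. A territory is visible if all directed edges with head in it and all bidirected edges within it are visible.
\end{definition}

When both orderings of a bidirected edge are allowed, they agree by Lemma~\ref{lem:tests}(d) below.

\begin{assumption}\label{ass:visible}
The core is visible.
\end{assumption}

Assumptions 2--4 of \citet{elahi2024} require a gap $\epsilon$ for every ancestral effect under every intervention, a gap $\gamma$ for every confounder in every background, and a lower bound $\eta$ on nonzero marginal probabilities. Since $|\sqrt a-\sqrt b|\ge|a-b|/2$ on $[0,1]$, they imply Assumption~\ref{ass:visible} with
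\[
\rho=1,\qquad \tau=\tfrac12\min\{\epsilon,\gamma\sqrt\eta\}.
\]
Assumption~\ref{ass:visible} lets effects decay or cancel along paths, and it says nothing about edges outside the core graph. \citet{mazaheri2026} study a related edgewise condition for models without confounders.

Call $\bA$ \emph{clean} for $(u,v)$ if $\bA\cap\mathbf Q_{uv}\subseteq\{u,v\}$, where
\[
\mathbf Q_{uv}=
\begin{cases}
\Pa(u)\cup\Pa(v)&\text{if }u,v\in\bC,\\
\Pa(v)&\text{if }v\in\bC,\ u\notin\bC,\\
\emptyset&\text{if }v\notin\bC.
\end{cases}
\]
Only parents of core vertices appear here. Thus $|\mathbf Q_{uv}|\le2d(\G)$ and $Y\notin\mathbf Q_{uv}$.

\begin{lemma}\label{lem:tests}
Let $\bA$ contain the pair $(u,v)$ and be clean for it. The following hold for every background.
\begin{enumerate}
\item[(a)] $\alpha_{uv}=0$ if $u\notin\An(v)$. It is also zero if $v\in\bC$ and $u\notin\Pa(v)$.
\item[(b)] $\beta_{uv}=0$ if $v\in\bC$ and $u\in\An(Y)\setminus\bC$. It is also zero if $u,v\in\bC$, $v\notin\An(u)$, and there is no edge $u\leftrightarrow v$.
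\item[(c)] If $u,v\in\bC$, then $\alpha_{uv}=\alpha^{\loc}_{uv}$ and $\beta_{uv}=\beta^{\loc}_{uv}$. If $v\in\bC$ and $u\in\Pa(v)\setminus\bC$, then $\alpha_{uv}\ge\alpha^{\loc}_{uv}/2$.
\item[(d)] If $u,v\in\An(Y)\setminus\{Y\}$ and neither is a parent of the other, then $\beta^{\loc}_{uv}=\beta^{\loc}_{vu}$.
\end{enumerate}
\end{lemma}

\subsection{Learning the Core Graph}

Each entry of $p,p_1,p_2,q$ is a joint probability divided by the known probability of the instructions. We estimate it by the empirical joint frequency divided by that known probability, truncated at $1$. Substitution gives $\widehat\alpha_{uv}$ and $\widehat\beta_{uv}$.

\begin{algorithm}[ht]
\small\DontPrintSemicolon
\KwIn{$d\ge1$, $\tau$, $\rho$, $\delta$}
$L=\lceil2000d^2\ln(2n^2/\delta)\rceil$, \ $J=\lceil3/\rho\rceil$, \ $m=\lceil576K\tau^{-2}\ln(120JK^2)\rceil$\;
\For{each of $L$ independent trials}{
Form $\bA$ from $Y$ and each $V_i$ independently with probability $1/(20d)$\;
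For each of $J$ independent uniform backgrounds $\bw$, run experiment $(\bA,\bw)$ for $m$ rounds\;
\For{every pair $(u,v)$ in $\bA$}{
Vote yes in its $\alpha$-test if $\widehat\alpha_{uv}>\tau/4$ in some background, and no otherwise\;
Vote in its $\beta$-test in the same way, using $\widehat\beta_{uv}$\;}}
A pair passes a test if it has more yes votes than no votes\;
Put $u\to v$ in $\Gh$ if $(u,v)$ passes the $\alpha$-test\;
Call a pair $(u,v)$ eligible if $v\to u$ is not in $\Gh$\;
Put $u\leftrightarrow v$ in $\Gh$ if $\{u,v\}$ has an eligible ordering and all its eligible orderings pass the $\beta$-test\;
\Return $\Gh$
\caption{Learn the Core Graph}\label{alg:core}
\end{algorithm}

\begin{theorem}\label{thm:core}
Algorithm~\ref{alg:core} is nonadaptive and uses
\[
LJm=O\!\left(\frac{K\log(K/\rho)}{\rho\tau^2}\,d^2\log\frac{2n}{\delta}\right)
\]
rounds. For every model compatible with a graph $\G$ with $d(\G)\le d$, the following hold with probability at least $1-\delta$.
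\begin{enumerate}
\item[(a)] Every territory of $\Gh$ is a territory of $\G$, and its border in $\Gh$ is contained in its border in $\G$.
\item[(b)] Every visible territory $\bS$ of $\G$ is a territory of $\Gh$. The two graphs have the same directed edges with head in $\bS$ and the same bidirected edges within $\bS$.
\end{enumerate}
In particular, under Assumption~\ref{ass:visible} the core graph of $\Gh$ is $\mathcal H$.
\end{theorem}

Outside the core graph, $\Gh$ may have many false and missing edges. Part (a) needs no gap or faithfulness assumption.

\section{Algorithm for Causal Bandits with Unknown Graph and Degree}

Algorithm~\ref{alg:bandit} chooses the degree parameter from the horizon and never checks whether it is valid. By Lemma~\ref{lem:degree}, the benchmarks are already linear in $T$ whenever it is not.

\begin{algorithm}[ht]
\small\DontPrintSemicolon
\KwIn{$T$, $\tau$, $\rho$}
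Run Algorithm~\ref{alg:core} with $d=\lceil2\log_KT\rceil$ and $\delta=1/T$ to obtain $\Gh$\;
If $\Gh$ has a directed cycle, play arbitrarily. Otherwise use one of the following options\;
\textbf{Option I:} run a horizon-$T$ policy whose worst-case regret on the core graph of $\Gh$ is within $1$ of minimax. Set each border vertex of the core to $1$ unless the policy sets it\;
\textbf{Option II:} run UCB with horizon $T$ on the POMIS arms of $\Gh$\;
Stop after $T$ rounds in total\;
\caption{Causal Bandits with Unknown Graph and Degree}\label{alg:bandit}
\end{algorithm}

\begin{theorem}\label{thm:regret}
Let $\G$ be any causal graph, let $N=N(\G)$, and let $\M$ be a compatible model satisfying Assumption~\ref{ass:visible}. The first phase of Algorithm~\ref{alg:bandit} has length
\[
D=O\!\left(\frac{K\log(K/\rho)}{\rho\tau^2}\,\log^2T\,\log(nT)\right).
\]
With Option I,
\begin{equation}\label{eq:minimax}
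R_T\le\frac K{K-1}\,R_T^*(\G)+D+2 .
\end{equation}
With Option II,
\begin{equation}\label{eq:ucb}
R_T\le\min\Big\{8\sqrt{NT\ln T},\ \sum_{a:\,\Delta_a>0}\frac{16\ln T}{\Delta_a}\Big\}+3N+D+1,
\end{equation}
where the sum is over the POMIS arms of $\G$. The square-root bound in \eqref{eq:ucb} holds without Assumption~\ref{ass:visible} if some optimal arm has the form $do(\partial\bS=\mathbf s)$ with $\bS$ a visible territory.
\end{theorem}

Inequality \eqref{eq:minimax} transfers to the unknown-graph setting every regret bound that holds for all models compatible with a known graph. This includes bounds that share information between arms and are much smaller than $\sqrt{NT}$. The cost $D$ does not depend on the degrees, on $|\An(Y)|$, or on the size of the core.

We make no computational claim for Option I. Option II runs in time polynomial in $n$, $K$ and $T$. Indeed, two graph searches find the largest territory that avoids a given set, so branching on vertices lists the territories with polynomial delay. The listing can stop after $T$ arms, since \eqref{eq:ucb} is then trivial.

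The inputs $\tau$ and $\rho$ need only be lower bounds. For example, with $K$ and $\rho$ fixed, the choice $\tau=T^{-1/4}$ gives regret $\sqrt{NT}\,\mathrm{polylog}(nT)$ on all models whose gap is at least that large. The cost also stays logarithmic in $n$ if each edge of $\mathcal H$ has gap $\tau$ in just one background. Its gap then remains at least $\tau/2$ in every background that agrees with that one on $\mathbf Q_{uv}$, by the proof of Lemma~\ref{lem:tests}(c). So one may take $\rho=(KN)^{-2}$, by Lemma~\ref{lem:degree}.

\section{Lower Bounds}

The additive term cannot be removed, even for sparse graphs with two POMISs.

\begin{theorem}\label{thm:lower}
Let $K=24$, $\rho=1$ and $\tau\le2^{-14}$, and let $n$ exceed an absolute constant. There is a family of models with $N(\G)=48$, in which every edge is visible, such that an agent who knows $\G$ has regret $O(\log T)$. Every policy that is not given $\G$ has, on some model of the family,
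\[
R_T=\Omega\!\left(\min\Big\{T,\ \sqrt n,\ \frac{\log n}{\tau^2}\Big\}\right).
\]
\end{theorem}

Letting $\tau\to0$ shows that the price is polynomial in $n$ if no gap is assumed. Together with Theorem~\ref{thm:regret}, we obtain the minimax rate.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:lower}, let $N\ge K^2$ and $\tau^{-2}\log n\le\sqrt n$. Consider all graphs with $N(\G)\le N$ and all compatible models satisfying Assumption~\ref{ass:visible}. Up to factors polynomial in $\log T$, the minimax regret over this class is
\[
\min\Big\{T,\ \sqrt{NT}+\frac{\log n}{\tau^2}\Big\}.
\]
\end{corollary}

Algorithm~\ref{alg:bandit} never certifies that it has found the POMISs. The next result shows that it cannot afford to. Let $\mathfrak M_n$ be the class of models with $K=2$ in which every variable is an ancestor of $Y$ and every edge is visible with $\rho=1$ and $\tau=1/64$.

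\begin{theorem}\label{thm:separation}
There is a model $\M_0\in\mathfrak M_n$ with six POMIS arms, on which Algorithm~\ref{alg:bandit} with Option II has regret $O(\log^2T\log(nT))$, with the following properties.
\begin{enumerate}
\item[(a)] If an algorithm stops and outputs the POMISs with probability at least $0.9$ on every model in $\mathfrak M_n$, then its expected regret before stopping on $\M_0$ is $\Omega(n/\log n)$.
\item[(b)] If an algorithm stops and outputs the graph with probability at least $0.9$ on every model in $\mathfrak M_n$ that has the same core graph as $\M_0$, then it uses $\Omega(n^2/\log^2n)$ rounds in expectation on $\M_0$.
\end{enumerate}
\end{theorem}

This separation concerns edgewise gaps. We do not claim it under the stronger assumption of \citet{elahi2024} on all ancestral effects.

\section{Conclusion}

When the edges of the core graph are visible, an unknown causal graph costs at most a factor of two and a number of rounds logarithmic in its size. This holds for all degrees and all patterns of confounding. Identifying the graph, or only its POMISs, can cost exponentially more. Like earlier methods for this problem, our discovery phase sets most variables at once. The price under a limit on the intervention size remains open, as does the exact power of $\log T$.

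\appendix
\section{Supplemental Material}

\subsection{Review of Lemma \ref{lem:pomis}}

For $\mathbf W\subseteq\mathbf V\setminus\{Y\}$, let $\mathbf F$ be the ancestors of $Y$ in $\G-\mathbf W$. Let $\bS$ be the set reachable from $Y$ by forward paths in $\G[\mathbf F]$. This is $\mathrm{MUCT}(\G_{\overline{\mathbf W}},Y)$, and \citet{lee2018} prove that the POMISs are exactly the borders of these sets. The set $\bS$ contains all its children in $\mathbf F$, so it is a territory. Conversely, any territory $\bS$ arises from $\mathbf W=\mathbf V\setminus\bS$. It equals the set of ancestors of $Y$ in $\G-\partial\bS$, so its border determines it.

The optimality statement holds for our general exogenous structure. Under an intervention on $\mathbf W$, the values of $\partial\bS$ depend only on exogenous variables attached to $\mathbf F\setminus\bS$. None of these is attached to $\bS$. The mean of the arm is therefore an average of the means of the arms $do(\partial\bS=\mathbf s)$. \qed

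\subsection{Proof of Theorem \ref{thm:np}}

Adding a bidirected edge preserves all territories and all borders. By Lemma~\ref{lem:pomis}, it changes the POMISs exactly when it creates a new territory. Such a set is a certificate, so the problem is in NP.

We reduce from 3SAT. For each Boolean variable, create a layer of two vertices, one for each truth value. For each clause, create a layer with one vertex for each literal. Form the two sequences
\[
\{x\},\ \text{the variable layers},\ \{Y\}
\qquad\text{and}\qquad
\{z\},\ \text{the clause layers}.
\]
In each sequence, join every vertex to every vertex of the next layer by both a directed and a bidirected edge. Add directed edges, but no bidirected edges, from the last clause layer to $Y$. Finally, add a bidirected \emph{conflict edge} between each truth value and each literal that it falsifies.

A new territory must contain $x$, $z$ and directed paths from both to $Y$. It therefore meets every layer. Consider any set $\bS$ that meets every layer of both sequences. Each of its vertices has a directed path to $Y$ within $\bS$, and its part in each sequence is connected by bidirected edges. So $\bS$ is a territory once $x\leftrightarrow z$ is added. Without that edge, it is a territory exactly when it contains both ends of a conflict edge. A set that meets every layer and has no conflict exists exactly when the formula is satisfiable. \qed

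\subsection{Proof of Lemma \ref{lem:closed}}

Add to $\bC$ a directed path from $z$ to $Y$ and, if $c\in\An(z)$, a directed path from $c$ to $z$. The result is a territory, so it equals $\bC$. \qed

\subsection{Proof of Lemma \ref{lem:degree}}

\textbf{A territory with few parents of $v$.} For $v=Y$, take $\{Y\}$. Otherwise let $\mathbf B=\Pa(v)\cup\{v\}$, and note that $Y\notin\mathbf B$. Let $\bS_0$ be the largest territory disjoint from $\mathbf B$. Since $\bS_0\subsetneq\bC$, some directed or bidirected edge leads from $\bS_0$ to a vertex $z\in\bC\setminus\bS_0$. Take a directed path from $z$ to $Y$. Its union with $\bS_0$ is a larger territory, so the path meets $\mathbf B$.

Follow this path to its first vertex in $\mathbf B$, step to $v$ if that vertex is a parent of $v$, and continue along any directed path from $v$ to $Y$. The last part contains no parent of $v$, by acyclicity. Adding this path to $\bS_0$ gives the required territory $\bS$. If $v$ has $d(\G)$ parents, then $|\partial\bS|\ge d(\G)-1$, which proves the bound on $N(\G)$.

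\textbf{The hard models.} Suppose that $K^{d(\G)-1}\ge T^2$, and fix such $v$ and $\bS$. Choose $\mathbf P\subseteq\Pa(v)\setminus\bS$ of size $d(\G)-1$. Identify $[K]$ with $\mathbb Z_K$, and make all variables outside $\bS$ constant. Each arm then determines the value of $\mathbf P$. We construct a null model in which every arm has mean at most $1/K$, and a model $\M_{\mathbf x}$ for each value $\mathbf x$ of $\mathbf P$. The model $\M_{\mathbf x}$ has optimal mean $1$, and it agrees with the null model on every arm with $\mathbf P\ne\mathbf x$.

If $v=Y$, let $Y=\one\{\mathbf P=\mathbf x\}$ in $\M_{\mathbf x}$ and $Y=0$ in the null model.

Otherwise we use a parity construction, in the spirit of \citet{lee2018}, that needs only one symbol per vertex. Take a simple forward path $Y=z_0,z_1,\dots,z_k=v$ in $\G[\bS]$. Give each $z\in\bS\setminus\{Y\}$ a \emph{successor} among its children in $\bS$. If the path uses a directed edge $z_{j-1}\to z_j$, choose $z_j$ as the successor of $z_{j-1}$. By acyclicity, following successors always leads to $Y$.

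For each bidirected edge $z_{j-1}\leftrightarrow z_j$ used by the path, draw an independent uniform $U_j\in\mathbb Z_K$. Assign the term $U_j$ to $z_{j-1}$ and the term $-U_j$ to $z_j$. For $z\in\bS$, let $\sigma_z$ be the sum of the terms assigned to $z$ and the values of the vertices whose successor is $z$. In $\M_{\mathbf x}$, set
\[
v=\sigma_v\,\one\{\mathbf P=\mathbf x\},\qquad Y=\one\{\sigma_Y=0\},\qquad z=\sigma_z\ \text{ for all other }z\in\bS.
\]
The null model has $v=0$ instead. Under $do(\mathbf P=\mathbf x)$ in $\M_{\mathbf x}$, all terms cancel and $Y=1$.

Now fix any arm in the null model. Call $z$ \emph{blocked} if its successor chain, including $z$, contains $v$ or a vertex set by the arm. Then $\sigma_Y$ is a constant plus the terms assigned to unblocked vertices. The vertex $z_0$ is unblocked and $z_k$ is blocked. Let $z_j$ be the first blocked vertex on the path. It is not the successor of $z_{j-1}$, so the path edge between them is bidirected. Thus $U_j$ occurs exactly once in $\sigma_Y$, and the arm has mean $1/K$.

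\textbf{The regret.} Draw $\mathbf x$ uniformly. Any policy behaves as in the null model until it first plays an arm with $\mathbf P=\mathbf x$. It does so within $T$ rounds with probability at most $T/K^{|\mathbf P|}\le1/T$. Otherwise each of its $T$ arms has gap at least $1-1/K$. \qed

\subsection{Proof of Lemma \ref{lem:tests}}

In an experiment, the value of any vertex $z$ is a function of the instructions and exogenous variables attached to $\An(z)$. If $v\in\bC$, cleanness fixes all parents of $v$ other than $u$. On the event $I_v=*$, we can then write
\begin{equation}\label{eq:local}
v=\phi(u,\mathbf U_v),
\end{equation}
where $\phi$ depends only on the background at $\Pa(v)$, and not on $\bA$.

(a) In both cases, given $I_v=*$, the value of $v$ does not depend on $I_u$. Hence $q(y\mid x)=p_2(y)$.

(b) By \eqref{eq:local}, it suffices to show that $u$ is independent of $\mathbf U_v$ given $I_u=I_v=*$. In the first case, Lemma~\ref{lem:closed} shows that $\An(u)$ is disjoint from $\bC$, and then that no vertex of $\An(u)$ has a bidirected edge to $v$. No variable of $\mathbf U_v$ is therefore attached to $\An(u)$. In the second case, all parents of $u$ are fixed and $\mathbf U_u\cap\mathbf U_v=\emptyset$.

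(c) If $u,v\in\bC$, all their other parents are fixed, so $p$ and $q$ are the same for every clean $\bA$. The set $\{u,v,Y\}$ is clean, which gives the first claim.

Now let $v\in\bC$ and $u\in\Pa(v)\setminus\bC$. By \eqref{eq:local}, $q$ depends only on the background at $\Pa(v)$. By (b), the local value of $p_2(y)$ is a convex combination of the numbers $q(y\mid x)$. Together with the triangle inequality, this gives
\[
\alpha^{\loc}_{uv}\le\max_{x,x',y}\Big|\sqrt{q(y\mid x)}-\sqrt{q(y\mid x')}\Big|\le2\alpha_{uv}.
\]

(d) In the local experiment, all parents of $u$ and $v$ are fixed. Thus $q(y\mid x)=p_2(y)$, and both orderings compare $p$ with the product of its marginals. \qed

\subsection{Proof of Theorem \ref{thm:core}}

\textbf{Accuracy of the estimates.} Let $\widehat\theta$ be the frequency, in $m$ independent rounds, of an event of probability $\theta$. The Chernoff bound and the inequality $\mathrm{kl}(a,\theta)\ge(\sqrt a-\sqrt\theta)^2$ give
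\[
P\big(|\widehat\theta^{1/2}-\theta^{1/2}|\ge s\big)\le2e^{-ms^2}.
\]
Fix a pair and an experiment. The tables $p,p_1,p_2,q$ have at most $3K^2$ entries, and each instruction event has probability at least $1/(4K)$. So the square roots of all entries are estimated with error less than $\tau/12$, except with probability at most
\[
6K^2\exp\big(-m\tau^2/(576K)\big)\le1/(20J).
\]
In that case $\widehat\alpha_{uv}$ and $\widehat\beta_{uv}$ have error less than $\tau/4$. The threshold $\tau/4$ then separates the value $0$ from values of at least $\tau/2$.

\textbf{The votes.} Say that a test \emph{should fail} if it is covered by Lemma~\ref{lem:tests}(a) or (b). Say that it \emph{should pass} if it is the test of a visible edge of $\mathcal H$, in the ordering used to define visibility. For a visible bidirected edge covered by Lemma~\ref{lem:tests}(d), both orderings should pass. We require nothing of the other tests.

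Fix a test with a required outcome, and condition on its pair being active in a given trial. The vote is correct unless one of the following occurs.
\begin{itemize}
\item The set $\bA$ is not clean. This has probability at most $2d/(20d)=0.1$.
\item The estimates are inaccurate in some background. This has probability at most $0.05$.
\item The test should pass, but no sampled background has local gap at least $\tau$. This has probability at most $(1-\rho)^J\le e^{-3}<0.05$.
\end{itemize}
Give the trial a score $Z$, equal to $1$ for a correct vote, $-1$ for a wrong vote, and $0$ if the pair is not active. The pair is active with probability $r\ge1/(400d^2)$, so
\[
\mathbb E\,2^{-Z}\le1-r+r\,(0.8/2+0.2\cdot2)=1-r/5 .
\]
By Markov's inequality, the total score is nonpositive with probability at most $e^{-Lr/5}\le\delta/(2n^2)$. There are $2n^2$ tests. With probability at least $1-\delta$, all required outcomes therefore occur. Assume this event from now on.

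\textbf{The edges of $\Gh$.} We have the following four properties.
\begin{enumerate}
\item[(i)] If $u\to v$ is in $\Gh$, then $u\in\An(v)$. In particular, $\Gh$ has no directed cycle.
\item[(ii)] Every directed edge of $\Gh$ with head in $\bC$ is in $\G$. Every visible directed edge of $\mathcal H$ is in $\Gh$.
\item[(iii)] $\Gh$ has no bidirected edge between $c\in\bC$ and $z\in\An(Y)\setminus\bC$.
\item[(iv)] Every bidirected edge of $\Gh$ within $\bC$ is in $\G$. Every bidirected edge of $\G$ within a visible territory is in $\Gh$.
\end{enumerate}
Properties (i) and (ii) restate the required outcomes of the $\alpha$-tests. For (iii), Lemma~\ref{lem:closed} gives $c\notin\An(z)$. So $(z,c)$ is eligible by (i), and it fails the $\beta$-test.

For (iv), name the two vertices so that $v\notin\An(u)$. Then $u\ne Y$, and $(u,v)$ is eligible by (i). If $\G$ has no edge $u\leftrightarrow v$, this pair fails the $\beta$-test. If the edge exists within a visible territory, the pair passes. Suppose in the latter case that $(v,u)$ is also eligible. Then $v\ne Y$, and $u\notin\Pa(v)$ by (ii). Lemma~\ref{lem:tests}(d) applies, so $(v,u)$ passes as well.

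\textbf{The territories of $\Gh$.} Let $\bS$ be a territory of $\Gh$. By (i), $\bS\subseteq\An(Y)$. Consider a forward path from $Y$ in $\Gh[\bS]$. It cannot leave $\bC$ along a directed edge, by (i) and Lemma~\ref{lem:closed}. It cannot leave along a bidirected edge, by (iii). Hence $\bS\subseteq\bC$, and (ii) and (iv) give part (a). The same two properties give part (b). \qed

\subsection{Proof of Theorem \ref{thm:regret}}

The value of $D$ follows from Theorem~\ref{thm:core}. We may assume $D<T$.

\textbf{Case 1: $d(\G)>d$.} Then $K^{d(\G)-1}\ge T^2$. Lemma~\ref{lem:degree} gives $N\ge T^2$ and $T\le\frac K{K-1}R_T^*(\G)+1$. All claims follow from $R_T\le T$.

\textbf{Case 2: $d(\G)\le d$.} The first phase costs at most $D$, and failure of the event in Theorem~\ref{thm:core} costs at most $\delta T=1$. Condition on a first phase for which that event holds.

Under Option I, the policy is given the true core graph $\mathcal H$. Since the vertices of $\partial\bC$ are always set, it interacts with a model compatible with $\mathcal H$ in which they are constant roots. Each arm of this model is realized by an arm of $\M$. Each POMIS arm $do(\partial\bS=\mathbf s)$ is available in it and has the same mean as in $\M$, because $\bS\subseteq\bC$. By Lemma~\ref{lem:pomis}, the two models have the same optimal mean. The second phase thus costs at most $R_T^*(\mathcal H)+1$. Any model compatible with $\mathcal H$ becomes compatible with $\G$ when the missing variables are added as constants. Hence $R_T^*(\mathcal H)\le R_T^*(\G)$, which proves \eqref{eq:minimax}.

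Under Option II, we use Theorems 7.1 and 7.2 of \citet{lattimore2020}. For $k$ arms with rewards in $[0,1]$, they bound the regret of UCB by
\[
3k+\min\Big\{8\sqrt{kT\ln T},\ \sum_{a:\,\Delta_a>0}16\ln T/\Delta_a\Big\}.
\]
Under Assumption~\ref{ass:visible}, the arms given to UCB are exactly the POMIS arms of $\G$, which proves \eqref{eq:ucb}. Under the weaker hypothesis, there are at most $N$ arms by Theorem~\ref{thm:core}(a), and one of them is optimal by Theorem~\ref{thm:core}(b). \qed

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:rate}}

\textbf{The graphs.} For $1\le i\le n-2$, let $\G_i$ consist of the chain $V_1\to\dots\to V_n\to Y$, the edges $V_j\leftrightarrow V_{j+1}$ for all $j<n$ with $j\ne i$, and the edge $V_{i+1}\leftrightarrow Y$. Its territories are $\{Y\}$ and $\{V_{i+1},\dots,V_n,Y\}$. Its POMISs are $\{V_n\}$ and $\{V_i\}$.

\textbf{The models.} Write $V_j=(g_j,s_j,l_j,r_j)\in\{0,1,2\}\times\{0,1\}^3$, and put $\theta=6K^2\tau\le1/4$. The model $\M_i$ has three components, which use independent randomness.
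\begin{itemize}
\item \emph{Gates.} Let $g_1=0$ and $g_j=\one\{g_{j-1}=2\}$. The value $2$ occurs only by intervention.
\item \emph{Signals.} Let $U_i,\dots,U_{n-1}$ be independent uniform bits and $U_n=0$. The bit $U_i$ belongs to the edge $V_{i+1}\leftrightarrow Y$. For $i<j<n$, the bit $U_j$ belongs to $V_j\leftrightarrow V_{j+1}$. The bits $s_1,\dots,s_i$ are fresh and uniform. Let $s_{i+1}=U_i\oplus U_{i+1}$ if $g_i=2$, and let it be fresh and uniform otherwise. For $j>i+1$, let $s_j=s_{j-1}\oplus U_{j-1}\oplus U_j$. The reward node computes $\sigma=s_n\oplus U_i$.
\item \emph{Links.} The bits $l_j,r_j$, and a hidden bit $r_Y$ of the reward node, are uniform. The two bits in $(r_Y,l_{i+1})$, and in each $(r_j,l_{j+1})$ with $j\ne i$, agree with probability $1/2+\theta$. There is no other dependence.
\end{itemize}
The reward is chosen uniformly from the three bits $\one\{\sigma=0\}$, $\one\{g_n=0\}$ and $r_Y$.

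\textbf{Visibility.} Fix any background. For $V_j\to V_{j+1}$, the event $g_{j+1}=1$ has probability $0$ when $V_j$ is free, and probability $1$ when $g_j$ is set to $2$. For $V_n\to Y$, the probability $q(1\mid x)$ takes both values $1/3$ and $2/3$. For $V_j\leftrightarrow V_{j+1}$, the event $r_j=l_{j+1}$ has probability $1/2+\theta$ under $p$ and $1/2$ under $p_1q$. For $V_{i+1}\leftrightarrow Y$, the event $l_{i+1}=Y$ has probabilities $1/2+\theta/3$ and $1/2$.

In each case, two of the compared distributions differ by at least $\theta/3$ on an event with at most $K^2$ outcomes. Their square roots therefore differ by at least $\theta/(6K^2)=\tau$ at some outcome.

\textbf{The arms.} Let $\mathcal A_i$ consist of the arms that set $V_i$ to a value with $g_i=2$ and leave all later variables free. These sets are pairwise disjoint. In $\M_i$, an arm of $\mathcal A_i$ gives $\sigma=0$ and $g_n=0$, so it has mean $5/6$.

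The bits $U_i$ and $U_{j-1}\oplus U_j$, for $i<j\le n$, satisfy only one linear relation: their total is zero. An arm outside $\mathcal A_i$ leaves at least one of them unused, so those that are used are independent and uniform. The equations are triangular, so the free bits $s_j$ and $\sigma$ are also independent and uniform. Such an arm has mean at most $2/3$. All positive gaps are thus at least $1/6$, and UCB on the $48$ POMIS arms has regret $O(\log T)$.

\textbf{The reference model.} Let $\M_{\mathrm{ref}}$ have the same gates and reward rule, with all $s_j$ and $\sigma$ fresh and uniform. It links $(r_j,l_{j+1})$ for every $j<n$, and $r_Y$ is independent. Fix an arm outside $\mathcal A_i$. In $\M_i$ and $\M_{\mathrm{ref}}$, the observation is the same randomized function of the exogenous triple $(r_i,r_Y,l_{i+1})$. The KL divergence between the two observation laws is therefore at most
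\[
\mathrm{kl}(\tfrac12+\theta,\tfrac12-\theta)\le\frac{4\theta^2}{1/4-\theta^2}\le22\theta^2 .
\]

\textbf{The regret.} Put $n'=n-2$ and $t=\lfloor\min\{T,\sqrt{n'},\ln n'/(176\theta^2)\}\rfloor$. For large $n$ we have $t\ge1$. Let $E_i$ be the event that an arm of $\mathcal A_i$ is played in the first $t$ rounds. Since $\sum_iP_{\mathrm{ref}}(E_i)\le t$, some $i$ has $P_{\mathrm{ref}}(E_i)\le1/\sqrt{n'}$.

Let $P'$ be the law of $t$ rounds when arms in $\mathcal A_i$ respond as in $\M_{\mathrm{ref}}$ and all other arms respond as in $\M_i$. Then $P'(E_i)=P_{\M_i}(E_i)$. The chain rule gives $\mathrm{KL}(P'\|P_{\mathrm{ref}})\le22\theta^2t\le\frac18\ln n'$. By data processing and the inequality $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$,
\[
P_{\M_i}(E_i)\le\frac{\frac18\ln n'+\ln2}{\frac12\ln n'}\le\frac12
\qquad\text{for }n'\ge256 .
\]
The regret on $\M_i$ is at least $t/12$, which proves the theorem.

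\textbf{The corollary.} The upper bound follows from \eqref{eq:ucb} and $R_T\le T$. Given Theorem~\ref{thm:lower}, it remains to prove a lower bound of order $\min\{T,\sqrt{NT}\}$. Let $Y$ have $b=\lfloor\log_KN\rfloor\ge2$ parents, with no other edges, and make all $V_j$ constant. The mean reward is $1/4$ unless the parents sum to zero modulo $K$. On the remaining $K^{b-1}\ge N/K^2$ configurations, allow arbitrary means in $[1/2,3/4]$. In every background, each parent can change the mean by at least $1/4$, so every edge is visible. The $\Omega(\min\{T,\sqrt{kT}\})$ bound of \citet{auer2002} for $k\ge2$ Bernoulli arms with means in this range now applies with $k=K^{b-1}$. \qed

\subsection{Proof of Theorem \ref{thm:separation}}

\textbf{The model $\M_0$.} Let $\ell=n-1$. The variables $X_1,\dots,X_\ell,Z$ take values $\pm1$. Let $U,B_1,\dots,B_\ell,B_Y$ be independent uniform signs. Set
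\[
X_j=\xi_j\prod_{k<j}X_k,\qquad Z=U,
\]
where a private fair coin decides whether $\xi_j=1$ or $\xi_j=B_j$. Another fair coin decides whether
\[
Y=\one\{X_\ell=1\}\qquad\text{or}\qquad Y=\one\{Z=U\text{ or }B_Y=1\}.
\]
The graph has the edges $X_k\to X_j$ for $k<j$, together with $X_\ell\to Y$, $Z\to Y$ and $Z\leftrightarrow Y$. Its POMISs are $\{X_\ell\}$ and $\{X_\ell,Z\}$. The arm $do(X_\ell=1)$ has mean $1$, and every arm that sets $Z$ has gap at least $1/8$. The gaps of the six POMIS arms do not depend on $n$, so \eqref{eq:ucb} gives the stated regret once visibility is checked.

\textbf{The alternatives.} Choose an index $j$, a partner $a\in\{1,\dots,j-1\}\cup\{Y\}$, and a function $h:\{\pm1\}^{j-1}\to\{\pm1\}$. The model $\M_{j,a,h}$ replaces $B_j$ by $h(X_1,\dots,X_{j-1})B_a$. For $a<j$, this adds $X_a\leftrightarrow X_j$ and leaves the core graph unchanged. For $a=Y$, it adds $X_j\leftrightarrow Y$ and creates the territory $\{X_j,X_\ell,Y\}$, so the POMISs change.

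These models and $\M_0$ all lie in $\mathfrak M_n$. In every background, flipping the tail of a directed edge out of some $X_k$ changes $q$ by $1/2$. Leaving $Z$ free raises the probability of $Y=1$ by $1/8$, for either value of $Z$. This covers both edges at $Z$. For the added edge, some entry of $|p-p_1q|$ equals $1/16$ if $a<j$, where we take the outcome $\xi_a=-1$. If $a=Y$, some entry equals
\[
\tfrac14\big|\mathrm{Cov}(\one\{\xi_j=-1\},\one\{B_Y=1\})\big|=\tfrac1{32}.
\]
All local gaps are therefore at least $1/64$.

\textbf{No information without a collision.} Call a round \emph{relevant} to $(j,a)$ if $X_j$ is free and, in addition, $X_a$ is free (when $a<j$) or $Z$ is set (when $a=Y$). In any other round, either $X_j$ is set or $B_a$ affects no other mechanism. The observation then has the same law as in $\M_0$.

In a relevant round, the probability of an observation depends on $h$ only through its value at the observed prefix $(x_1,\dots,x_{j-1})$. Averaging over this value gives the probability under $\M_0$, since a fresh uniform sign times $B_a$ is independent of $B_a$.

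Say that $(j,a)$ has a \emph{collision} if two rounds relevant to it have the same prefix. Draw $h$ uniformly. In a history without a collision, the relevant rounds involve independent entries of $h$. Such a history thus has the same probability under the mixture of the models $\M_{j,a,h}$ as under $\M_0$.

\textbf{Counting collisions.} For part (a), use the $\ell$ alternatives $(j,Y)$ and count only the rounds that set $Z$. For part (b), use the $\binom\ell2$ alternatives with $a<j$ and count all rounds. Let $\nu$ be the expected number of counted rounds under $\M_0$, which we may assume is finite. Put $t=\lceil10\nu\rceil+2$.

By Markov's inequality, with probability at least $0.8$ under $\M_0$, the algorithm stops within $t$ counted rounds and gives the answer for $\M_0$. Fix an alternative $(j,a)$. The part of this event with no collision has the same probability under the mixture, where that answer is wrong. It therefore has probability at most $0.1$. So under $\M_0$, each alternative has a collision within the first $t$ counted rounds with probability at least $0.7$.

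Now condition on the past and the arm in one of these rounds. Let $X_j$ be a free variable preceded by exactly $k$ free variables. Each of them takes a prescribed value with conditional probability at most $3/4$. The prefix of $X_j$ thus repeats that of an earlier counted round with probability at most $\min\{1,t(3/4)^k\}$. Such a repeat gives a collision to at most one alternative in part (a), and to at most $k$ alternatives in part (b). Summing over rounds and variables gives, respectively,
\[
0.7\,\ell\le t\sum_{k\ge0}\min\{1,t(3/4)^k\}=O(t\log t),
\qquad
0.7\binom\ell2\le t\sum_{k\ge0}k\min\{1,t(3/4)^k\}=O(t\log^2t).
\]
Hence $\nu=\Omega(n/\log n)$ in part (a), where the expected regret is at least $\nu/8$, and $\nu=\Omega(n^2/\log^2n)$ in part (b). \qed

\end{document}
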